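# A Sampling Theorem for Unknown Locations: Near-Nyquist Reconstruction of Multichannel Bandlimited Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal of bandwidth $b$ can be estimated from $N$ ordered, noisy samples at unknown random locations by placing each sample at its expected position. This requires $N\gg b^2$, far above the Nyquist rate. We ask how many samples are really needed. For a typical signal with $m$ channels, we show that the answer is $b^{1+\Theta(1/m)}$: reconstruction is impossible from $b^{1+1/m-\epsilon}$ samples and possible from $b^{1+\min(1,6/m)+\epsilon}$ samples. Quadratic sampling is therefore unavoidable for scalar signals, while a constant number of channels brings the exponent arbitrarily close to the Nyquist value. For $m\ge3$ and $N\ge b^{1+6/m+\epsilon}$, with $N$ a power of $b$, we also prove that the optimal squared error is $b^{m/(m-1)+o(1)}/N$. The main step is a global convexity property of the posterior distribution of the locations.

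## 1. Introduction

A periodic signal of bandwidth $b$ has $2b+1$ degrees of freedom. Given $N$ noisy samples at known, equally spaced locations, it can be estimated with squared error of order $b/N$. In sensor networks and in unknown view tomography, however, the locations are not recorded. Only their distribution and their ordering may be available.

Kumar [2] showed that this information is enough, and obtained a squared error of $O(b^3/N)$. Shah, Shah, Gurumoorthy and Rajwade [1] extended the bound to quasi-bandlimited signals, non-uniform distributions and imperfect orderings. They then applied it separately to each Fourier ring of an image. Both papers replace a location by the corresponding quantile. This misplaces it by about $N^{-1/2}$, which exceeds the Nyquist spacing unless $N\gg b^2$.

These results leave open the basic question of sampling theory in this setting: *what takes the place of the Nyquist rate?* The application in [1] suggests where to look, since all its rings are sampled at the same unknown angles. We show that the number of signals sharing the locations governs the answer. The aims of this paper are: (i) to prove a lower bound on the number of samples that holds for every estimator; (ii) to prove that nearly linear sampling is possible with a constant number of channels; and (iii) to determine the exponent of the optimal error.

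## 2. Related Work and Preliminaries

### 2.1 Samples at unknown or inexact locations

The closest works are [1, 2]. Algorithms for unknown locations appear in [3, 4], and uniqueness under constraints on the locations is studied in [5]. Random jitter around a known grid is treated in [6, 7]. In the present problem the location errors accumulate. For $N\ll b^2$ they span a growing number of Nyquist intervals, so the samples cannot be linearized around a grid.

### 2.2 Earlier ideas used in this paper

Out-of-band energy has been used to choose time warps [8] and to calibrate timing skew [9]. Common zeros of several channels are the classical obstruction in blind channel identification [10], and the poor conditioning of that problem for random channels is discussed in [11].

Our proofs use the generalized Schur algorithm [12], with a Gaussian invariance argument like the one behind tridiagonal matrix models [13]. They also use a $\bar\partial$ argument modelled on Wolff's proof of the corona theorem [14], ideas on the degree and lifting of $H^{1/2}$ maps into the circle [15], and Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality [16]. The versions needed here are proved in the supplemental material.

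### 2.3 Notation

Functions are defined on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $z=e^{it}$. We write $\|\phi\|$ for the normalized $L^2$ norm, $\phi_q$ for the Fourier coefficients, and $|\phi|_{1/2}^2=\sum|q||\phi_q|^2$. The projection onto negative frequencies is $P_-$. The Dirichlet kernel is $\mathcal D_b(u)=\sin((b+\frac12)u)/\sin(u/2)$.

All limits are as $b\to\infty$. We write $X\lesssim Y$ if $X\le b^{o(1)}Y$ with a deterministic, uniform $o(1)$, and $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. A quantity is *negligible* if it is $O(b^{-k})$ for every $k$. An event holds *whp* if its probability tends to one, and *wop* if its complement has negligible probability.

### 2.4 Overview of the approach

Near the band edge, a wrong choice of locations acts as multiplication by a phase $e^{iv(t)}$, which pushes energy out of the band. The least possible leakage depends on $m$, and Lemma 1 estimates it.

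The main difficulty is that $v$ may wind many times and may be correlated with the signal. We show that the negative log-posterior nevertheless lies above its tangent plane at a typical point, over the whole parameter set and by a definite margin (Lemma 4). This restricted convexity is enough for the posterior to concentrate (Lemma 5).

For the impossibility result, we stretch the signal by one full cycle near some point. The stretched signal is almost bandlimited, and its channels acquire a common zero. With too few samples, this zero cannot be distinguished from the near-zeros that occur by chance.

## 3. Multichannel Reconstruction from Samples at Unknown Locations

### 3.1 Problem statement

Let $\mathcal B$ be the space of $\mathbb R^m$-valued trigonometric polynomials of degree at most $b$. Let $f$ be a standard Gaussian vector in $(\mathcal B,\|\cdot\|)$, and put $g=f/\sqrt{2b+1}$. The channels of $g$ are independent and have unit power. Its direction in $\mathcal B$ is uniform, which is the sense in which $g$ is typical.

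**(P)** *Fix $m\ge1$, $\sigma>0$ and $\alpha>0$, and let $N=\lceil b^{1+\alpha}\rceil$. The hidden locations $t_1<\dots<t_N$ are the order statistics of $N$ independent uniform points of $[0,2\pi)$. Estimate $g$ from the sequence $g(t_l)+\sigma\varepsilon_l$, $1\le l\le N$. The $\varepsilon_l$ are standard Gaussian vectors, and the signal, locations and noise vectors are independent.*

### 3.2 The sampling rate

**Theorem 1.** *Consider problem* (P).

*(a) If $\alpha<1/m$, every estimator satisfies $\|\hat g-g\|\ge1/20$ with probability at least $1/2-o(1)$.*

*(b) If $\alpha>\min(1,6/m)$, some estimator satisfies $\|\hat g-g\|\to0$ in probability.*

### 3.3 The optimal error

**Theorem 2.** *Consider problem* (P) *with $m\ge3$ and $\alpha>6/m$. There is an estimator such that, for every $\epsilon>0$, whp*
$$\|\hat g-g\|^2\le b^{\frac m{m-1}+\epsilon}/N.$$
*For every estimator and every $\epsilon>0$, whp*
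$$\|\hat g-g\|^2\ge b^{\frac m{m-1}-\epsilon}/N.$$

**Remarks:**

(i) **One channel.** For $m=1$ the threshold is $b^{2+o(1)}$. Quantile placement thus has the optimal sampling exponent, even for typical signals.

(ii) **Several channels.** For $m\ge7$, reconstruction succeeds with $N\ll b^2$. The exponent tends to one as $m$ grows, and the order $1/m$ of the excess is optimal.

(iii) **Cost of unknown locations.** In Theorem 2, hiding the locations multiplies the optimal error by exactly $b^{1/(m-1)+o(1)}$. The theorem covers every $\alpha>2$, the range in which the bound $b^3/N$ tends to zero.

(iv) **The estimator.** It draws a subset of the locations from their posterior distribution and then applies least squares. No bound on its running time is claimed.

| Property | Known locations | [1, 2] | This work |
|---|---|---|---|
| Signals | All | All bounded | Typical, $m$ channels |
| Sufficient $N$ | $\gg b$ | $\gg b^3$ | $b^{1+\min(1,6/m)+\epsilon}$ |
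| Insufficient $N$ | $\ll b$ | – | $b^{1+1/m-\epsilon}$ |
| Squared error | $b/N$ | $O(b^3/N)$ | $b^{m/(m-1)+o(1)}/N$ (Theorem 2) |

*Table 1: Comparison for bandlimited signals with exact ordering and fixed noise level.*

## 4. Conclusion and Directions for Future Work

The oversampling factor needed at unknown locations is $b^{\Theta(1/m)}$. Theorem 1 does not determine the constant in this exponent. Theorem 2 suggests that the threshold is $N=b^{m/(m-1)+o(1)}$ for $m\ge2$, but this remains a conjecture.

The analysis assumes a flat spectrum with a known edge, uniform locations and exact ordering. The Fourier rings in [1] are correlated and have different bandwidths, so an application to tomography needs further work. Finding an efficient algorithm is also open.

---

# Supplemental Material

## A. Proof of Theorem 1

**Part (b).** If $\alpha>1$, apply least squares at the points $2\pi l/N$. Since $\mathbb E|g(t_l)-g(2\pi l/N)|^2\le Cb^2/N$, the mean squared error is $O(b^2/N)$. Otherwise $m\ge7$, and Theorem 2 applies.

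**Part (a).** Choose $\epsilon>0$ with $m(\alpha+\epsilon)<1$. Put $\zeta=b^{-\alpha-\epsilon}$, $y=1/(b\zeta)$ and $\beta=b+\frac12$. For $y\le1-|a|\le2y$, define
$$k_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad \vartheta_a(t)=\int_0^t|k_a(e^{is})|^2ds,\qquad \psi_a(t)=t+\frac{t-\vartheta_a(t)}{\beta}.$$
Up to a constant, $\vartheta_a$ is the phase of $(z-a)/(1-\bar az)$. The map $\psi=\psi_a$ is a diffeomorphism of $\mathbb T$ fixing $0$, with $\|\psi'-1\|_\infty\le C\zeta$ and $\|\psi'-1\|^2\le C\zeta/b$.

*Step 1: changing the locations.* Take $t_l=\psi(s_l)$, where the $s_l$ are uniform order statistics. The Kullback–Leibler divergence of this law from the law in (P) is at most $CN\zeta/b=o(1)$.

*Step 2: the warped signal is almost bandlimited.* The orthogonal projection $P_1$ onto $\{\sqrt{\psi'}\,h\circ\psi:h\in\mathcal B\}$ has kernel $\sqrt{\psi'(t)\psi'(t')}\,\mathcal D_b(\psi(t)-\psi(t'))$. Compare it with
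$$\frac{\sin\beta(\psi(t)-\psi(t'))}{\sin\frac12(t-t')}=\mathcal D_{b+1}(t-t')-2\operatorname{Re}\,\overline{\phi(t)}\phi(t'),\qquad \phi=z^{-b-1}k_a.\tag{1}$$
This identity follows from $1-e^{-i(\vartheta_a(t)-\vartheta_a(t'))}=(1-\bar zz')\overline{k_a(z)}k_a(z')$.

Let $\varpi(t,t')$ be the sum of $|\psi'(t)-1|$, $|\psi'(t')-1|$, and the mean of $|\psi'-1|$ between $t$ and $t'$. For fixed $t-t'$, its $L^2$ norm is at most $3\|\psi'-1\|$. The two kernels differ by at most $C\min(b,|t-t'|^{-1})\varpi$. Their squared Hilbert–Schmidt distance is therefore at most $C\zeta$.

Replace $\phi$ by $\phi_a=P_-\phi/\|P_-\phi\|$, at a cost $O(e^{-1/\zeta})$. Then (1) becomes the projection $P_2$ onto the real polynomials of degree at most $b+1$ that are orthogonal to $\phi_a$. Let $P_3$ project onto the span of $\operatorname{Re}\phi_a$ and $\operatorname{Im}\phi_a$. Using one $\mathbb R^m$-valued white noise $W$, define $f$ and $h$ by
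$$\sqrt{\psi'}\,f\circ\psi=P_1W,\qquad h=P_2W+\sqrt\zeta P_3W.$$
Then $f$ is standard Gaussian in $\mathcal B$, and $\mathbb E\|f\circ\psi-h\|^2\le C\zeta$. Replacing $f(\psi(s_l))$ by $h(s_l)$ in the data costs a divergence of at most $CN\zeta/b=o(1)$.

*Step 3: the point $a$ is undetectable.* Relative to the standard Gaussian law $\mathbb P_0$ in degree $b+1$, the density of $h$ is
$$L_a=\zeta^{-m}\exp\big(-(\zeta^{-1}-1)|\langle h,\phi_a\rangle|^2\big).$$
A Gaussian integral gives
$$\mathbb E_0L_aL_{a'}=\big(1-(1-\zeta)^2|\langle\phi_a,\phi_{a'}\rangle|^2\big)^{-m}.$$
With $x=|a-a'|/4y$, we have $|\langle k_a,k_{a'}\rangle|^2\le(1+x^2)^{-1}$. Up to a negligible term, $\mathbb E_0L_aL_{a'}-1$ is thus at most $C(\zeta+x^2)^{-m}$ for $x\le1$, and at most $Cx^{-2}$ for $x>1$.

Let $\mathcal A_1$ and $\mathcal A_2$ be the parts of the annulus with $\arg a\in[1,2]$ and $\arg a\in[5,6]$. For independent uniform $a,a'\in\mathcal A_j$, we have $\mathbb P(x\le r)\le Cy\min(r,r^2)$. Hence the mixture over either $\mathcal A_j$ has $\chi^2$-divergence from $\mathbb P_0$ at most
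$$Cy\zeta^{1-m}\log(1/\zeta)\lesssim b^{m(\alpha+\epsilon)-1}\to0.$$

*Step 4: conclusion.* On $J=[3,4]$, up to an error $O(y/b)$, the map $\psi_a^{-1}(t)$ equals $(\beta t+2\pi)/(\beta+1)$ for $a\in\mathcal A_1$, and $\beta t/(\beta+1)$ for $a\in\mathcal A_2$. Let $g_1,g_2$ be the compositions of $h/\sqrt{2b+1}$ with these affine maps.

Suppose that $\|\hat g-g\|<0.05$ with probability $p$ in (P). By Steps 1–3, each event $\|(\hat g-g_j)1_J\|\le0.1$ has probability at least $p-o(1)$ when the data come from $h\sim\mathbb P_0$.

Under that law, $\|(g_1-g_2)1_J\|^2$ has mean $m/\pi+o(1)$, because $\mathcal D_{b+1}(2\pi/(\beta+1))=0$. Its variance is $O(1/b)$. So whp the two events do not both occur, and $p\le1/2+o(1)$. ∎

## B. Conditioning at the Band Edge

From now on $m\ge3$, and
$$\gamma=\frac1{m-1},\qquad \kappa_0=b^\gamma,\qquad \kappa=b^{3/m}\ge\kappa_0.$$
For a $\mathbb C^m$-valued polynomial $G=\sum_{k=0}^{2b}G_kz^k$, put
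$$\{G\}=\max_{1\le J\le2b+1}J^{-1/2}\Big\|\sum_{k<J}G_kz^k\Big\|_\infty .$$
By Bernstein's inequality, this norm is comparable to a maximum of $b^{O(1)}$ real linear functionals. For centered Gaussian coefficients with bounded covariance, $\{G\}\lesssim1$ wop. We also have
$$\|P_-(\phi G)\|\lesssim\{G\}\,|\phi|_{1/2}.\tag{2}$$
Indeed, split $P_-\phi$ into $O(\log b)$ dyadic frequency blocks, the last containing all frequencies below $-b$. The block ending at $-J$ interacts only with the $G_k$ with $k<J$.

For $U=\sum_{q=1}^bu_qz^{-q}$, define
$$\|U\|_\star=\frac{|U|_{1/2}}{\sqrt\kappa}+\frac{|U(1)|+\max_q\sqrt q\,|u_q|}{\sqrt{\kappa_0}},\qquad \mu(G)=\min_{U\ne0}\frac{\|P_-(UG)\|}{\|U\|_\star}.$$
By (2),
$$|\mu(G)-\mu(\tilde G)|\lesssim\sqrt\kappa\,\{G-\tilde G\}.\tag{3}$$

**Lemma 1.** *Let $G=z^bf$. Then whp:*

*(a) $\mu(G)\gtrsim1$;*

*(b) some $U$ satisfies $\|P_-(UG)\|\le2$, $\ \sum q^{1+\gamma}|u_q|^2\lesssim\kappa_0$ and $\|U\|^2\gtrsim\kappa_0$.*

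*Proof.* Only $G_0,\dots,G_{b-1}$ matter. We may therefore take $G$ to be an infinite power series with independent standard complex Gaussian coefficients. Write $UG=F+F_+$, where $F=P_-(UG)$ is the principal part at $0$. Put $y=1-|z|$.

*Step 1: Schur recursion.* Starting from $G^0=G$, let $r_k=|G^k(0)|$ and $e_k=G^k(0)/r_k$, and set
$$\Pi_k=e_ke_k^*,\qquad \Phi_k=z\Pi_k+I-\Pi_k,\qquad G^{k+1}=z^{-1}\Phi_kG^k.$$
The $j$th coefficient of $G^{k+1}$ is $\Pi_kG^k_j+(I-\Pi_k)G^k_{j+1}$. By induction, $G^{k+1}(0)=G^k(0)+\xi_k$, where $\xi_k$ is standard Gaussian in $e_k^\perp$ given the earlier constant terms. The other coefficients remain independent standard Gaussians, independent of the constant terms so far. Thus
$$e_{k+1}=\sqrt{1-s_k^2}\,e_k+s_k\xi_k/|\xi_k|,\qquad 1-s_k^2=r_k^2/r_{k+1}^2,$$
and the direction of $\xi_k$ is uniform, independently of all the lengths.

Let $\Phi=\Phi_{b-1}\cdots\Phi_0$. It is unitary on $\mathbb T$, and $\Phi G=z^bG^b$. Hence
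$$H:=\Phi F=z^bUG^b-\Phi F_+\tag{4}$$
is analytic, with $\|H\|=\|F\|$. Moreover,
$$-F_+\wedge G=F\wedge G=D(H\wedge G^b),\qquad D=D_0\cdots D_{b-1}.\tag{5}$$
Here $D_k=z(\wedge^2\Phi_k)^{-1}$ is the identity on $e_k\wedge\mathbb C^m$ and multiplication by $z$ on its orthogonal complement.

*Step 2: for each fixed $P\ge1$, uniformly in $y\ge1/b$,*
$$\mathbb E\|D(z)\|^{2P}\lesssim(by)^{(\gamma-1)P}.\tag{6}$$
Let $k_0=\lceil y^{-1}\log^6b\rceil$. Each $D_k$ is a contraction, so we may assume $k_0<b$ and discard the factors with $k<k_0$. Condition on the lengths. Wop, $r_k^2\asymp k$ and $s_k^2=o(y)$ for $k_0\le k\le b$.

Start from a unit vector and let $\beta_{k+1}=D_k^*\beta_k$. Write $\beta_k=p+q$, with $p\in e_k\wedge\mathbb C^m$ and $q$ orthogonal to this space. For a small fixed $\varepsilon$, put $\Lambda_k=|p|^2+\varepsilon|q|^2$.

Applying $D_k^*$ lowers this quantity by at least $\varepsilon y|q|^2$. Next, $|p|$ is the norm of the interior product of the vector with $e_k$. Replacing $e_k$ by $e_{k+1}$ therefore changes $|p|^2$ by a sum of two terms:

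- a term odd in $\xi_k$, of size at most $2s_k|p||q|$;
- a term of size $O(s_k^2|\beta_k|^2)$, with conditional mean $-(1-\gamma)s_k^2|p|^2+O(s_k^2|q|^2)$.

Consequently $\Lambda_{k+1}\le\Lambda_k\exp(X-\varepsilon y|q|^2/\Lambda_k)$, where $X=O_\varepsilon(s_k)$ and, conditionally on the past,
$$\mathbb EX\le-(1-\varepsilon)(1-\gamma)s_k^2+\frac{Cs_k^2|q|^2}{\Lambda_k},\qquad \mathbb EX^2\le\frac{Cs_k^2|q|^2}{\Lambda_k}+C_\varepsilon s_k^4.$$
Since $s_k^2=o(y)$, the terms containing $|q|^2$ are absorbed. This gives
$$\mathbb E\Lambda_{k+1}^P\le e^{-P(1-2\varepsilon)(1-\gamma)s_k^2}\,\mathbb E\Lambda_k^P.$$
Finally, $\sum s_k^2\ge(1-o(1))\log(r_b^2/r_{k_0}^2)$. Summing over a basis of starting vectors and letting $\varepsilon\to0$ proves (6).

*Step 3: a formula for $U$.* Whp $|G|\ge b^{-10}$ on $\{y\ge1/b\}$. Indeed, whp $|G'|\le b^3$ there, and at each of the $O(b^{26})$ points of a $b^{-13}$-net, $\mathbb P(|G|\le2b^{-10})=O(b^{-20m})$. Expectations below are restricted to this event.

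The function $a=\langle F_+,G\rangle/|G|^2$ is smooth on $\{y\ge1/b\}$, and
$$U=a+\frac{\langle F,G\rangle}{|G|^2},\qquad |\bar\partial a|\le\frac{|F_+\wedge G|\,|G'|}{|G|^3}.$$
Take a smooth radial cutoff $\chi$ equal to $1$ for $y\ge2/b$ and to $0$ for $y\le1/b$. The Cauchy–Pompeiu formula gives $u_q=-\frac1\pi\iint\bar\partial\chi\,Uz^{q-1}$. Integrating by parts,
$$u_q=\frac1\pi\iint\Xi\,z^{q-1},\qquad \Xi=\chi\,\bar\partial a-\bar\partial\chi\,\frac{\langle F,G\rangle}{|G|^2}.\tag{7}$$
By (5), $|\Xi|\le C\Omega h$, where
$$h=|H|+|F|1_{y\le2/b},\qquad \Omega=\frac{\|D\|\,|G^b|\,|G'|}{|G|^3}+\frac{b\,1_{y\le2/b}}{|G|}.$$
The function $\Omega$ does not depend on $U$.

The variables $b^{-1/2}|G^b|$ and $y^{3/2}|G'|$ have bounded moments of all orders. The variable $y^{-1/2}/|G|$ has bounded moments of each order below $2m$, and it is at most $b^{11}$. Hölder's inequality and (6) give
$$\big(\mathbb E\,\Omega^{2m/3}\big)^{3/m}\lesssim(by)^\gamma/y.\tag{8}$$

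*Step 4: proof of (a).* Write $\|\cdot\|_{p,y}$ for the $L^p$ norm on $|z|=1-y$. All $y$-integrals run over $[1/b,1]$. We have $\|h\|_{2,y}\le C\|F\|$ and $\|h\|_{\infty,y}\le Cy^{-1/2}\|F\|$. Apply Bessel's and Hölder's inequalities to (7) for the first bound below, and Cauchy–Schwarz on circles for the others:
$$|U|_{1/2}^2\le C\|F\|^2\int\|\Omega\|_{2m/3,y}^2\,y^{-3/m}dy,$$
$$\sqrt q\,|u_q|\le C\|F\|\int\|\Omega\|_{2,y}\frac{dy}{\sqrt y},\qquad |U(1)|\le C\|F\|\int\Big\|\frac{\Omega}{1-z}\Big\|_{2,y}dy.$$
By (8), the three integrals have means $\lesssim\kappa$, $\sqrt{\kappa_0}$ and $\sqrt{\kappa_0}$. Markov's inequality proves (a).

*Step 5: proof of (b).* The space $\{F=P_-F:\Phi F\text{ is analytic}\}$ has dimension $b$, since each factor $\Phi_k$ contributes one dimension. The map $U\mapsto F$ is injective, so it is onto this space.

The map $\Phi(0)^*:e_b^\perp\to e_0^\perp$ has determinant of modulus $\prod r_k/r_{k+1}=r_0/r_b$. So whp some unit vector $e\perp e_b$ satisfies $s:=|\Phi(0)^*e|\lesssim\kappa_0^{-1/2}$. Choose $U$ with
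$$F=(\Phi(z)^{-1}-\Phi(0)^*)e.$$
Then $\|F\|\le2$ and $h\le C$. Minkowski's inequality in (7), followed by (8), gives whp
$$\Big(\sum q^{1+\gamma}|u_q|^2\Big)^{1/2}\le C\int\|\Omega\|_{2,y}\,y^{-(1+\gamma)/2}dy\lesssim\sqrt{\kappa_0}.$$
Evaluate (4) at $0$ and pair it with $e$. This gives $1-s^2\le s|F_+(0)|$. Since $F_+(0)=\sum u_qG_q$, we obtain $\sum|u_q|\gtrsim\sqrt{\kappa_0}$. For any $\epsilon>0$, the terms with $q>b^\epsilon$ contribute $\lesssim b^{-\epsilon\gamma/2}\sqrt{\kappa_0}$. Hence $\|U\|^2\gtrsim b^{-\epsilon}\kappa_0$ for every $\epsilon>0$. ∎

## C. The Posterior Distribution of the Locations

### C.1 Reduction to a warp

Assume $\alpha>6/m$, and let $B=\lceil\log^2b\rceil$. Deleting samples at random gives a smaller instance of the same problem. We may therefore change $N$ by less than $B$, downward for the upper bound and upward for the lower bound, so that $N+1=nB$.

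Put $t_0=0$ and $t_{nB}=2\pi$. Let $\tau$ be the piecewise linear map with knots $\tau(2\pi j/n)=t_{jB}$. We identify $\tau$ with its $n-1$ free knots. Their density is proportional to $\prod_j(t_{(j+1)B}-t_{jB})^{B-1}$, and the points $s_l=\tau^{-1}(t_l)$ are independent of $\tau$. By tail bounds for the beta distribution, wop
$$|\tau'-1|\le0.01,\qquad |\tau(s)-\tau(s')-(s-s')|\lesssim(bN)^{-1/2}\ \text{ for }|s-s'|\le1/b.\tag{9}$$
At negligible cost, we condition $\tau$ on the convex set $\mathcal T=\{|\tau'-1|\le0.1\}$.

We treat two experiments together. The *thinned* experiment keeps only the samples at the knots. The *assisted* experiment keeps all samples and also reveals the $s_l$. In both, the points $s_l$ of the retained samples are known. Let $\nu$ be their empirical probability measure. Cut $\mathbb T$ into equal arcs, one per point. Each arc lies within $C/n$ of its point, so
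$$\big|\,\|\phi\|_\nu-\|\phi\|\,\big|\le C\|\phi'\|/n.\tag{10}$$

Define $A:\mathcal B\to L^2(\nu;\mathbb R^m)$ by $Ah=h\circ\tau$. By (10), the eigenvalues of $A^*A$ lie in $[1/2,2]$. The rescaled data are $Y=Af+\sqrt\eta\,W$, where $W$ is standard Gaussian and
$$\eta\approx b/N\approx b/n,\qquad \kappa\sqrt\eta\le b^{-c}\ \text{ for some }c>0.\tag{11}$$
Put $K=AA^*$ and $\Sigma=K+\eta I$. The posterior $\pi$ on $\mathcal T$ has density proportional to $e^{-\mathcal E}$, where
$$\mathcal E(\tau)=\tfrac12\langle Y,\Sigma^{-1}Y\rangle+\tfrac12\log\det\Sigma-(B-1)\sum_j\log(t_{(j+1)B}-t_{jB}).$$

Write $x=\Sigma^{-1}Y=x_1+x_0$, with $x_1\in\operatorname{ran}A$ and $x_0\perp\operatorname{ran}A$. The conditional mean of $f$ is $f_\tau=A^*x$, and we put $G_\tau=z^bf_\tau$. Given the true $\tau$, the vectors
$$x_1,\quad\sqrt\eta\,x_0,\quad f_\tau,\quad f'_\tau/b,\quad(f-f_\tau)/\sqrt\eta\tag{12}$$
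are centered Gaussian with bounded covariance.

For a second point $\tilde\tau\in\mathcal T$, a tilde marks quantities evaluated at $\tilde\tau$. A dot marks the derivative at $\tau$ in the direction $\tilde\tau-\tau$. Define
$$\psi=\tilde\tau\circ\tau^{-1},\qquad v(t)=b(\psi(t)-t),\qquad V=e^{iv},$$
$$S=\|v'\|^2/b,\qquad M=|V|_{1/2}^2+S,\qquad Q=\|P_-(VG_\tau)\|^2+S,$$
$$\mathrm{Br}=\mathcal E(\tilde\tau)-\mathcal E(\tau)-\dot{\mathcal E}.$$
Thus $\mathrm{Br}$ is the height of $\mathcal E$ above its tangent plane at $\tau$. Note that $v(0)=0$ and $|v'|\le b/4$.

### C.2 Estimates valid for large phases

For an arc $I$ with left endpoint $t_I$, or for $I=\mathbb T$ with $t_I=0$, put
$$E_I(\phi)=\iint_{I\times I}\frac{|\phi(t)-\phi(t')|^2}{|t-t'|^2}+\frac1b\int_I|\phi'|^2,\qquad \|\phi\|_I^2=|\phi(t_I)|^2+E_I(\phi).$$
Then $E_{\mathbb T}(\phi)\asymp|\phi|_{1/2}^2+\|\phi'\|^2/b$. Telescoping averages over nested arcs down to length $1/b$, and using the derivative term on the last arc, gives
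$$\operatorname{osc}_I\phi\lesssim E_I(\phi)^{1/2}.\tag{13}$$
Let $\lambda(x)=\min(x,x^2)$. Define $M_I$ like $E_I(v)$, but with numerator $\lambda(|v(t)-v(t')|)$. Both $E_I$ and $M_I$ are superadditive in $I$.

**Lemma 2.** *We have $M_{\mathbb T}\lesssim M$ and $\|v\|_{\mathbb T}\lesssim\sqrt M+M$. If $u=\omega(v-v(t_*))$ with $t_*\in I$ and $\omega\in\mathbb R$, then*
$$\|e^{iu}-1\|_I\lesssim(1+|\omega|)\sqrt{M_I},\qquad \|e^{iu}-1-iu\|_I\lesssim(1+|\omega|)^2M_I.$$

*Proof.* Let $o=\operatorname{osc}_Iv$. We claim that $\lambda(o)\lesssim E_I(V)$. For $o\le1$ this is (13). For $o>1$, choose $\lfloor o\rfloor$ non-overlapping subarcs across each of which $v$ changes by one, and apply (13) to $V$ on each.

Now $\int E_{[t,t+r]}(V)\,dt\le rE_{\mathbb T}(V)$. Integrating the claim against $dt\,dr/r^2$ bounds the part of $M_{\mathbb T}$ with $|t-t'|\ge1/b$. The remaining part is $O(S)$. Hence $M_{\mathbb T}\lesssim M$.

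Directly from the definitions,
$$E_I(e^{iu})\le4(1+|\omega|)^2M_I,\qquad E_I(v)\le\max(1,o)M_I,$$
$$E_I(e^{iu}-1-iu)\le4(1+|\omega|)^4\min(1,o)^2E_I(v).$$
The remaining statements follow from (13) and $\min(1,o)^2\max(1,o)=\lambda(o)\lesssim M_I$. ∎

Put $\Delta=\tilde K-K$ and $R=\Delta-\dot K$.

**Lemma 3.** *There is a seminorm $[\cdot]$, depending on $\tau$ but not on $\tilde\tau$, such that*
$$\|\Delta\xi\|_\nu\lesssim[\xi]\sqrt M,\qquad |\langle\xi,R\xi'\rangle|\lesssim[\xi][\xi']M.$$
*If $\xi$ is centered Gaussian with bounded covariance, then $[\xi]\lesssim1$ wop and in mean square.*

*Proof.* Transport $\nu$ to the variable $t=\tau(s)$. With $w_k=1+|k|/b$, define
$$[\xi]=\sup\frac{|\int_I\xi\,e^{ikt}\phi\,d\nu|}{w_k|I|^{1/2}\|\phi\|_I},$$
over $k\in\mathbb Z$, functions $\phi$, and dyadic arcs $I$ of length at least $1/b$.

Fix $I$ and $k$, and take a $\|\cdot\|_I$-orthonormal basis $(\phi_j)$. For Gaussian $\xi$, the dual norm of the integral has mean square at most $C\int_I\sum_j|\phi_j|^2d\nu$. This is $\lesssim|I|$ by (13). Gaussian concentration and a union bound, summable because of $w_k$, prove the last statement.

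Partition $\mathbb T^2$ into Whitney squares $I\times J$ of dyadic side $d\ge1/b$. Each pair lies in an arc $I^*$ of length at most $4d$, and these arcs have bounded overlap at each scale. Except at the finest scale, $I$ and $J$ are at distance at least $d$.

On each square, for all warps on the segment from $\tau$ to $\tilde\tau$, we can write the kernel as
$$\mathcal D_b(r)=\sum_kc_ke^{ikr},\qquad \sum_k|c_k|w_k^4\lesssim1/d.$$
At the finest scale this is the usual Fourier series. At the other scales, use $\mathcal D_b(r)=(e^{i(b+1)r}-e^{-ibr})/(e^{ir}-1)$, and multiply it by a smooth cutoff equal to $0$ for $|r|\le d/4$ and to $1$ for $|r|\ge d/2$.

For the $k$th term, apply Lemma 2 on $I^*$ with $\omega=k/b$. Put $\phi_1=e^{iu}-1$ and $\phi_2=\phi_1-iu$. In $\Delta$ and $R$, the term $c_ke^{ik(t-t')}$ is multiplied respectively by
$$\phi_1(t)\bar\phi_1(t')+\phi_1(t)+\bar\phi_1(t'),\qquad \phi_1(t)\bar\phi_1(t')+\phi_2(t)+\bar\phi_2(t').$$
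Using $|\phi_1|\le2$ for the first expression, the square contributes $\lesssim[\xi]\sqrt{M_{I^*}}$ to $\Delta\xi$ in $L^2(I,\nu)$. It contributes $\lesssim[\xi][\xi']M_{I^*}$ to the bilinear form. Sum over the squares of one scale, using bounded overlap, and then over the $O(\log b)$ scales. ∎

### C.3 Tangent planes

Call $\tau$ *regular* for the data $Y$ if (9) holds and
$$[x_1]+\sqrt\eta\,[x_0]+\{G_\tau\}+\{z^bf'_\tau/b\}\lesssim1,\qquad \{\dot G_\tau\}\lesssim\|v\|_{\mathbb T}\ \text{ for all }\tilde\tau.$$
The true $\tau$ is regular wop. The first bound follows from (12). For the second, note that
$$\dot f_\tau=(A^*A+\eta)^{-1}(\eta\dot A^*x-A^*\dot Af_\tau),\qquad \dot Ah=(vh'/b)\circ\tau.$$
This expression is linear in $v$. For $v=\cos qt$ or $\sin qt$, it is Gaussian with bounded covariance. So wop $\{\dot G_\tau\}\lesssim\sum|v_q|\log(2+|q|)\lesssim\|v\|_{\mathbb T}$, by Cauchy–Schwarz.

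By Lemma 1, choose $\mu_b=b^{-o(1)}$ such that $\mu(z^bf)\ge3\mu_b$ whp. By (3) and (12), the true $\tau$ has $\mu(G_\tau)\ge2\mu_b$ whp. Call $\tau$ *good* if it is regular and $\mu(G_\tau)\ge\mu_b$.

**Lemma 4.** *If $\tau$ is good, then for every $\tilde\tau\in\mathcal T$,*
$$\eta\,\mathrm{Br}\approx Q,\qquad M\lesssim\kappa Q,\qquad \sqrt{1+|q|}\,|v_q|\lesssim\sqrt{\kappa_0Q}+M\quad(|q|\le b).$$

*Proof. Step 1: the last two bounds.* Since $v$ is periodic, $\sum q|V_q|^2=\frac1{2\pi}\int v'=0$. Hence $|V|_{1/2}^2=2|P_-V|_{1/2}^2$.

Let $U$ be the part of $V$ with frequencies in $[-b,-1]$. Then $|P_-V-U|_{1/2}^2\le S$. By (2) and goodness, $\|U\|_\star\lesssim\sqrt Q$, and so $M\lesssim\kappa Q$.

Lemma 2 gives $|V-1-iv|_{1/2}\lesssim M$, which yields the bound on $v_q$ for $q\ne0$. Also $v_0=-2\operatorname{Re}\sum_{q\ge1}v_{-q}$, so $|v_0|\lesssim|U(1)|+M+\sqrt S$.

*Step 2: the misfit.* Let $\Gamma$ be the distance from $Af_\tau$ to $\operatorname{ran}\tilde A$. We show that $\Gamma^2+S\approx Q$. Use the formula
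$$P_-\phi(t)=\frac1{2\pi}\int\frac{\phi(t')-\phi(t)}{e^{i(t-t')}-1}\,dt'.$$
Changing variables by $\psi$ alters its kernel by at most $C\varpi/|t-t'|$, with $\varpi$ as in Section A. If $\|\phi\|_\infty+\|\phi'\|_\infty/b\lesssim\sqrt b$, the numerator is $\lesssim\sqrt b\min(1,b|t-t'|)$. Minkowski's inequality then gives
$$\|(P_-(\phi\circ\psi^{-1}))\circ\psi-P_-\phi\|\lesssim\sqrt b\,\|\psi'-1\|=\sqrt S.\tag{14}$$

Let $w=f_\tau\circ\psi^{-1}$, and let $w^\perp$ be its component orthogonal to $\mathcal B$. Then $\|w^\perp\|=\sqrt2\|P_-(z^bw)\|$ and $z^bw=(VG_\tau)\circ\psi^{-1}$. Thus (14) gives $\|w^\perp\|^2+S\approx Q$.

Apply the same argument to $f_\tau'/b$, and use (2) and the chain rule. This gives $\|(w^\perp)'\|\lesssim b\sqrt M$. By (10) and Bernstein's inequality,
$$\Gamma=\min_{h\in\mathcal B}\|(w^\perp+h)\circ\tilde\tau\|_\nu$$
is comparable to $\|w^\perp\|$, up to an additive error $\lesssim\eta\sqrt M$. Step 1 and (11) absorb this error.

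*Step 3: the three terms of $\mathcal E$.* The prior contributes $(B-1)\sum_j(\psi_j'-1-\log\psi_j')$ to $\mathrm{Br}$, where $\psi'_j$ is the slope of $\psi$ on the $j$th gap. This is $\asymp NS/b\approx S/\eta$.

By the resolvent identity, twice the contribution of the quadratic term is
$$\langle\Delta x,\tilde\Sigma^{-1}\Delta x\rangle-\langle x,Rx\rangle.$$
The component of $\Delta x$ orthogonal to $\operatorname{ran}\tilde A$ is that of $-Af_\tau$. It contributes $\Gamma^2/\eta$ to the first inner product.

On $\operatorname{ran}\tilde A$ the operator $\tilde\Sigma^{-1}$ is bounded, so by Lemma 3 all remaining terms involving $x_1$ are $\lesssim M/\sqrt\eta$ in absolute value. Since $A^*x_0=0$, we have $\Delta x_0=\tilde Kx_0$ and $\langle x_0,Rx_0\rangle=\langle x_0,\tilde Kx_0\rangle$. The terms quadratic in $x_0$ therefore combine to
$$\langle x_0,(\tilde K\tilde\Sigma^{-1}\tilde K-\tilde K)x_0\rangle=-\eta\langle x_0,\tilde K\tilde\Sigma^{-1}x_0\rangle.$$
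Its absolute value is at most $C\eta\|\Delta x_0\|_\nu^2\lesssim M$.

Finally, $K$ has constant rank. So $\log\det\Sigma=\operatorname{tr}\varphi(K)+\text{const}$, where $\varphi$ vanishes near $0$, equals $\log(\cdot+\eta)$ on $[1/2,2]$, and has bounded $C^2$ norm. Taylor's theorem in the eigenbases of $K$ and $\tilde K$ shows that this term contributes $\frac12\operatorname{tr}\varphi'(K)R+O(\|\Delta\|_{HS}^2)$. For standard Gaussian $\xi$, Lemma 3 gives
$$\|\Delta\|_{HS}^2=\mathbb E\|\Delta\xi\|_\nu^2\lesssim M,\qquad |\operatorname{tr}\varphi'(K)R|=|\mathbb E\langle\varphi'(K)\xi,R\xi\rangle|\lesssim M.$$

So $\eta\,\mathrm{Br}$ is a quantity $\approx\Gamma^2+S\approx Q$, plus an error $\lesssim\sqrt\eta M\lesssim b^{-c}Q$. ∎

### C.4 Concentration

A Lipschitz function $F$ on $\mathcal T$ is *flat at $\tau$* if $|\dot F|\le b^{-c}(1+\mathrm{Br})$ for all $\tilde\tau\in\mathcal T$, for some fixed $c>0$. Null sets on which derivatives do not exist are ignored.

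By Markov's inequality, whp the data are such that irregular points have negligible $\pi$-measure and $\mathcal E$ has Lipschitz constant $b^{O(1)}$. Fix such data.

**Lemma 5.** *Let $p\ge0$ and $F$ have Lipschitz constants $b^{O(1)}$, and let $\pi(p=0)\ge3/4$. Suppose that every regular $\tau$ with $p(\tau)\le1$ is good, and that $p$ and $F$ are flat there. Then $\pi(p=0,\ |F-\operatorname{med}F|\ge1)$ is negligible.*

*Proof.* Assume the median is $0$. Put $L=k\log b$ with $k$ fixed, and $L'=\log^2b$. Define
$$\rho=\chi\,e^{L\min(F_+,1)}\big(e^{-L'p}-e^{-L'}\big)_+,\qquad Z=\int\rho\,d\pi\ge\tfrac12.$$
Here $\chi$ is a cutoff with polynomial Lipschitz constant, equal to $1$ on $\{|\tau'-1|\le0.05\}$ and vanishing near $\partial\mathcal T$.

We use the Brenier–McCann theorem [17, Theorems 2.12 and 4.8]. For compactly supported probability densities $\rho_0,\rho_1$, there is a convex $\varphi$ such that $T=\nabla\varphi$ transports $\rho_0$ to $\rho_1$, and $\rho_0=\rho_1(T)\det D^2\varphi$ holds $\rho_0$-almost everywhere. Here $D^2\varphi$ is the pointwise Hessian, whose trace is at most the distributional Laplacian.

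Transport $\rho\pi/Z$ to $\pi$. Since $\log\det D^2\varphi\le\operatorname{tr}(D^2\varphi-I)$,
$$\log(\rho/Z)\le\mathcal E(\tau)-\mathcal E(T\tau)+\operatorname{div}(T\tau-\tau).$$
Integrate against $\rho\,d\pi$ and integrate by parts. With $\tilde\tau=T\tau$, this gives
$$\int\rho\log(\rho/Z)\,d\pi\le\int(-\dot\rho-\rho\,\mathrm{Br})\,d\pi.$$

Irregular points contribute a negligible amount, because the integrand is polynomially bounded. Points with $p>1$ contribute nothing. At the others, $\mathrm{Br}\ge0$ by Lemma 4, and
$$|\dot\rho|\le(L+L')(\rho+e^{L-L'})\,b^{-c}(1+\mathrm{Br}).$$
There the integrand is at most $o(1)\rho$ plus a negligible term. So the Kullback–Leibler divergence of $\rho\pi/Z$ from $\pi$ is $o(1)$.

By Pinsker's inequality, $\rho\pi/Z$ gives mass at least $1/3$ to $\{F\le0\}$. Since $\rho\le1$ on that set, $Z\le3$. Hence $\pi(p=0,F\ge1)=O(b^{-k})$. The same argument applies to $-F$. ∎

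Take $p=(2-\mu(G_\tau)/\mu_b)_+$. Whp, $\pi(p=0)=1-o(1)$. At good points, Lemmas 2 and 4 give
$$\|v\|_\infty+\{\dot G_\tau\}\lesssim\sqrt M+M\lesssim\sqrt{\eta\kappa}\,(1+\mathrm{Br}).\tag{15}$$
By (3) and (11), $p$ is flat there.

Apply Lemma 5 to the knot values of $b\tau$, and to the linear functionals of $G_\tau$ that control $\{\cdot\}$, each divided by $b^\epsilon\sqrt{\eta\kappa}$. There are polynomially many of them, and they are flat by (15). Since $\epsilon>0$ is arbitrary, two independent posterior draws $\tau,\tau^0$ satisfy, whp,
$$b\|\tau-\tau^0\|_\infty+\{G_\tau-G_{\tau^0}\}\lesssim\sqrt{\eta\kappa}.\tag{16}$$

## D. Proof of Theorem 2

We use one elementary estimate. Suppose that $\chi$ is a circle homeomorphism with $1/2\le\chi'\le2$ and $\|\chi-\mathrm{id}\|_\infty\le C/b$. Then
$$\|\phi\circ\chi-\phi\|\le C\|\phi'\|/b,\qquad |\phi\circ\chi-\phi|_{1/2}^2\le C\|\phi'\|^2/b.\tag{17}$$
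The first bound is Cauchy–Schwarz, and the second follows from $|h|_{1/2}^2\le\|h\|\|h'\|$. The same bounds hold for the error of linear interpolation on a mesh finer than $1/b$.

### D.1 Upper bound

Use the thinned experiment, and fix a posterior draw $\tau^0$. Add $(2b\|\tau-\tau^0\|_\infty-1)_+$ to $p$. By (15) and (16), the new function is flat at good points, and whp it vanishes with posterior probability $1-o(1)$.

Let $\ell_q(\tau)$ be the $q$th Fourier coefficient of $b(\tau\circ(\tau^0)^{-1}-\mathrm{id})$. Then $\dot\ell_q=(v\circ\chi)_q$, where $\chi=\tau\circ(\tau^0)^{-1}$. At regular points with $p\le1$, Lemma 4, (11) and (17) give, for $|q|\le b$,
$$\sqrt{1+|q|}\,|\dot\ell_q|\lesssim\sqrt{\eta\kappa_0\,\mathrm{Br}}+\eta\kappa\,\mathrm{Br}\lesssim\sqrt{\eta\kappa_0}\,(1+\mathrm{Br}).$$
Apply Lemma 5 to the normalized real and imaginary parts. For two further independent draws $\tau,\tilde\tau$, whp
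$$|\ell_q(\tau)-\ell_q(\tilde\tau)|^2\lesssim\frac{\eta\kappa_0}{1+|q|}\qquad\text{for all }|q|\le b.$$
By the modulus of continuity in (9), the frequencies $|q|>b$ carry total energy $\lesssim\eta$. Summing, and using (9) again to pass to $\nu$, we get
$$b^2\|\tau-\tilde\tau\|_\nu^2\lesssim\eta\kappa_0.$$
The true warp and a posterior draw $\tilde\tau$ form such a pair.

The samples of rank $jB+1$, $1\le j<n$, have not yet been used. They lie within $C/n$ of the knots, and their noise is independent of $\tilde\tau$. Let $\hat g\in\mathcal B$ be their least squares fit at the locations $\tilde\tau(2\pi j/n)$. Since $\tilde A^*\tilde A\ge I/2$ and $\|g'\|_\infty\lesssim b$ wop, we have whp
$$\|\hat g-g\|\lesssim b\|\tau-\tilde\tau\|_\nu+b/n+\sqrt{b/n}\lesssim\sqrt{\eta\kappa_0}.$$
Finally, $\eta\kappa_0\approx b^{m/(m-1)}/N$. ∎

### D.2 Lower bound

Use the assisted experiment, which can only help the estimator. Draw $(\tau^0,f^0)$ from the joint posterior. Apply Lemma 1(b) to $G^0=z^bf^0$, and put $w=2\operatorname{Re}(U-U(1))$. Whp,
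$$\|P_-(wG^0)\|\le2,\quad \|w\|\approx\|w\|_\infty\approx\sqrt{\kappa_0},\quad |w|_{1/2}^2\lesssim\kappa_0,\quad \|w'\|^2/b\lesssim1.$$
Fix $0<\epsilon<\gamma/4$ and let $\theta=b^{-\epsilon}\sqrt\eta$. Let $\delta$ be the linear interpolant of $(\theta/b)\,w\circ\tau^0$ at the points $2\pi j/n$. Then $\delta(0)=0$ and $\|\delta'\|_\infty=o(1)$.

Let $\mathcal G$ be the set of good $\tau$ that satisfy (16). Whp $\pi(\mathcal G)=1-o(1)$, and by (12) we have $\{G_\tau-G^0\}\lesssim\sqrt{\eta\kappa}$ on $\mathcal G$.

*Step 1: the posterior is almost invariant under translation by $2\delta$.* Take $\tau\in\mathcal G$ and $\tilde\tau=\tau+j\delta$, with $j\ne0$ a fixed integer. By (17),
$$\|v-j\theta w\|\lesssim\theta/\sqrt b,\qquad |v-j\theta w|_{1/2}+\sqrt S\lesssim\theta,\qquad M\lesssim\theta^2\kappa_0.$$
Then (2), Lemma 2 and (11) give
$$\sqrt Q\lesssim\theta+\theta\sqrt{\kappa_0}\sqrt{\eta\kappa}+M\lesssim\theta.$$
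By Lemma 4, $\mathrm{Br}\lesssim b^{-2\epsilon}$. Taking $j=\pm1$, the linear terms cancel, so the posterior density satisfies
$$\sqrt{\pi(\tau+\delta)\pi(\tau-\delta)}\ge(1-o(1))\,\pi(\tau)\quad\text{on }\mathcal G.$$
Hence $\pi$ and its translate by $2\delta$ have Hellinger affinity $1-o(1)$, and total variation distance $o(1)$.

*Step 2: this translation changes the signal.* For the same pair $\tau,\tilde\tau$,
$$\tilde Af_{\tilde\tau}-Af_\tau=\eta\tilde\Sigma^{-1}\Delta x.$$
Its norm is at most $\|\Delta x_1\|_\nu+C\eta\|\Delta x_0\|_\nu\lesssim\sqrt M$. On the other hand, at each sample point,
$$\tilde Af_\tau-Af_\tau=(vf'_\tau/b)\circ\tau+O\big(\|f_\tau\|_\infty\|v\|_\infty^2\big).$$
By (10), $\|v\circ\tau\|_\nu\approx\|v\|_\infty\approx\theta\sqrt{\kappa_0}$. So $|v|\gtrsim\theta\sqrt{\kappa_0}$ at a fraction at least $\beta_b=b^{-o(1)}$ of the sample points, where $\beta_b\to0$ is deterministic.

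Given the true $\tau$, each coordinate of $f'_\tau$ at a sample point is Gaussian with standard deviation $\asymp b^{3/2}$. Hence whp $|f'_\tau|\ge\beta_b^2b^{3/2}$ at all but a fraction $\beta_b/2$ of the points. Add this condition to the definition of $\mathcal G$. Then
$$\|f_{\tau+j\delta}-f_\tau\|\gtrsim\theta\sqrt{b\kappa_0}\qquad(\tau\in\mathcal G).\tag{18}$$

*Step 3: conclusion.* For any estimator $\hat f=\sqrt{2b+1}\,\hat g$, let
$$\mathcal S=\{\tau\in\mathcal G:\|\hat f-f_\tau\|\le b^{-\epsilon}\theta\sqrt{b\kappa_0}\}.$$
For each fixed $J$, (18) shows that the sets $\mathcal S+2j\delta$, $1\le j\le J$, are disjoint for large $b$. By Step 1, each has posterior mass $\pi(\mathcal S)+o(1)$. Thus $\pi(\mathcal S)\le1/J+o(1)$ for every $J$, and whp the true $\tau$ lies in $\mathcal G\setminus\mathcal S$.

By (12), $\|f-f_\tau\|\lesssim\sqrt{b\eta}$. This is polynomially smaller than the radius defining $\mathcal S$, because $\epsilon<\gamma/4$. Therefore, whp,
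$$\|\hat g-g\|^2\gtrsim b^{-4\epsilon}\eta\kappa_0\approx b^{\frac m{m-1}-4\epsilon}/N.$$
Since $\epsilon$ can be taken arbitrarily small, the theorem follows. ∎
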